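# ADMISSIBILITY AND UNIQUE MINIMAXITY OF THE EMPIRICAL DISTRIBUTION FUNCTION IN TWO OR MORE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

> An absolutely continuous distribution function on $\mathbb R^k$ is to be estimated under weighted Cramér–von Mises loss. For $k=1$ the empirical distribution function is known to be inadmissible under the unweighted loss and, when $n\ge3$, under the Anderson–Darling loss. We prove that for every $k\ge2$ and every sample size it is admissible under both, and that under the second it is the only minimax estimator, up to null sets. Among the continuous weights lying between these two, we find all those for which it is admissible at every sample size, estimates not being required to be monotone.

*AMS subject classifications.* Primary 62C15; secondary 62C20, 62G05.

*Key words and phrases.* Admissibility, minimaxity, multivariate distribution function, Cramér–von Mises loss, stepwise Bayes procedure, Ramsey's theorem.

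**1. Introduction.** This paper shows that the inadmissibility of the classical estimators of a distribution function with a density is peculiar to dimension one. Dimension thus plays the opposite role to the one it has for a normal mean [Stein (1956)]. We use the following $k$-dimensional form of the problem of Aggarwal (1955).

Let $\vec X=(X_1,\dots,X_n)$, $n\ge1$, be a sample from an unknown member of

$$\Theta=\{F\colon F\text{ is a distribution function on }\mathbb R^k\text{ with a Lebesgue density}\}.\tag{1.1}$$

An action is any Borel function $a$ from $\mathbb R^k$ to $[0,1]$, and it incurs the loss

$$L(F,a)=\int(F(t)-a(t))^2h(F(t))\,dF(t).\tag{1.2}$$

The usual weights are

$$h(q)=q^\alpha(1-q)^\beta,\qquad\alpha,\beta\ge-1.\tag{1.3}$$

Here $\alpha=\beta=0$ gives the Cramér–von Mises loss and $\alpha=\beta=-1$ the Anderson–Darling loss. Let $N(t)$ be the number of $X_i$ with $X_i\le t$ in every coordinate. The empirical distribution function is $\hat F=N/n$.

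When $k=1$ the problem has a long history. Under (1.3) the best estimator invariant under monotone transformations is

$$(N(t)+\alpha+1)/(n+\alpha+\beta+2),\tag{1.4}$$

which dominates $\hat F$ unless $\alpha=\beta=-1$, when the two coincide. Brown (1988) found that (1.4) is itself inadmissible for $h=1$. Yu (1989) extended this to a range of exponents, and in particular showed that $\hat F$ is inadmissible under the Anderson–Darling loss for $n\ge3$. Yu and Chow (1991) proved that $\hat F$ is nevertheless minimax under that loss. Their method has since been carried to other losses [see Yu and Phadia (1992) and Jafari Jozani, Leblanc and Marchand (2014)].

Admissibility of $\hat F$ for all $n$ is known in other formulations. Cohen and Kuo (1985) obtained it when $dF$ in (1.2) is replaced by a fixed measure. Brown (1988) and Yu (1993) obtained it for discrete distributions on the line. For $k\ge2$, Kiefer and Wolfowitz (1959) established asymptotic minimaxity. We know of no finite-sample admissibility result for (1.1) and (1.2) with $k\ge2$.

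We prove the following for every $k\ge2$.

(A) For every $n$, $\hat F$ is admissible under (1.3) whenever

$$-1<\alpha\le0\ \text{ and }\ -1\le\beta\le0,\qquad\text{or}\qquad\alpha=\beta=-1\tag{1.5}$$

(Theorem 3). So is (1.4), for all $\alpha,\beta\ge-1$ (Theorem 2).

(B) For every $n$, the minimax estimator under the Anderson–Darling loss is unique up to null sets and equals $\hat F$. For $h(q)=1/q$ it is unique and equals $N/(n+\sqrt n)$ (Theorem 4).

(C) Let $h$ be continuous on $(0,1)$ and satisfy, for some positive $c_1,c_2$,

$$c_1\le h(q)\le c_2\,q^{-1}(1-q)^{-1}.\tag{1.6}$$

Then $\hat F$ is admissible for every $n$ if and only if $h$ is a multiple of a weight (1.3) satisfying (1.5) (Theorem 5).

(D) Let $h=1$, and estimate each $F(t)$ from $N(t)$ by the binomial Bayes rule for a fixed prior on $(0,1)$. The result is admissible for every $n$ if and only if the prior is $\operatorname{Beta}(\sigma,\tau)$ with $\sigma\le1\le\tau$ (Theorem 6).

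The admissibility and minimaxity statements remain true if actions must be monotone. The dominating estimators in (C) and (D) need not be monotone. The assumption of a density cannot simply be dropped (Remark 4.2), and we do not settle the admissibility of $\hat F$ for weights that vanish at an endpoint.

The main idea is as follows. When $k\ge2$, a density can be concentrated near a point in such a way that two draws from it are almost never comparable. Such a cluster behaves like an atom that $F$ does not count at the atom itself. We put a cluster at each point of a given configuration, and beneath these we put a long chain of clusters on which a competing estimator is nearly invariant. The chain is the device of Yu and Chow (1991). In the limit we obtain an experiment with finitely many outcomes, to which the stepwise Bayes method of Hsuan (1979) and Brown (1981) applies. Passing from discrete to continuous distributions to prove admissibility also has a precedent, in the work of Yu and Govindarajulu (1995) on $P\{X<Y\}$.

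Section 2 states this reduction as Theorem 1 and derives (A) and (B) from it. Section 3 proves Theorem 1. Section 4 contains the converses needed for (C) and (D).

**2. Admissibility and minimaxity results.** From now on $k\ge2$, unless the contrary is stated. We write $x<t$ when the inequality is strict in every coordinate. An estimator is a Borel function $d(\vec x,t)$ with values in $[0,1]$, and a.e. refers to Lebesgue measure on $\mathbb R^{k(n+1)}$.

It is convenient to allow any loss $\int\ell(F(t),a(t))\,dF(t)$ with $\ell\ge0$. If $X_0$ is a further independent observation, the risk is

$$R(F,d)=E\,\ell\big(F(X_0),d(\vec X,X_0)\big).$$

Call $d_0$ *uniquely admissible* if $R(F,d)\le R(F,d_0)$ for all $F\in\Theta$ implies $d=d_0$ a.e. Such an estimator is admissible.

For $F\in\Theta$ we have, almost surely,

$$0<F(X_0)\le U<1,\qquad U\text{ uniform on }(0,1).\tag{2.1}$$

Here $U$ is the first marginal distribution function evaluated at the first coordinate of $X_0$. The first inequality holds because $F(t)>0$ at every Lebesgue point $t$ of the density at which the density is positive.

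A *count rule* is an estimator $d_u=u_{N(t)}$, where $u_0,\dots,u_n$ are constants. Its risk is $E\rho_u(F(X_0))$, where

$$\rho_u(q)=\sum_{j=0}^n\binom njq^j(1-q)^{n-j}\ell(q,u_j).$$

Under (1.2), the choice $u_j=(j+a)/(n+a+b)$ gives

$$\rho_u(q)=h(q)\,\frac{nq(1-q)+(a(1-q)-bq)^2}{(n+a+b)^2}.\tag{2.2}$$

To describe the finite experiment we need a random ordered partition. It is a case of the ordered Chinese restaurant process of Pitman and Winkel (2009). Fix $0<\sigma\le1$. Item 1 forms a block. Suppose that items $1,\dots,r$ form $J$ blocks, ordered from lowest to highest, with sizes $r_1,\dots,r_J$. Item $r+1$ joins block $i$ with probability $(r_i-\sigma)/(r+\sigma)$, and it opens a new block in each of the $J+1$ possible positions with probability $\sigma/(r+\sigma)$. We call this the *$\sigma$-partition*. For $\sigma=1$, which is all that (A) and (B) require, it is a uniformly random linear order.

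LEMMA 1. *The $\sigma$-partition of $\{1,\dots,r\}$ is exchangeable. Condition on it, and fix an item which has $j$ items in lower blocks. Then the fraction of the items $1,\dots,m$ lying in lower blocks converges, as $m\to\infty$, to a $\operatorname{Beta}(j+\sigma,r-j)$ variable.*

PROOF. The probability of a given ordered partition is

$$\sigma^{J-1}\prod_{i=1}^J\prod_{s=1}^{r_i-1}(s-\sigma)\Big/\prod_{s=1}^{r-1}(s+\sigma),$$

which depends only on the block sizes. If the $j$ lower items form $J'$ blocks, the next item falls in a lower block, old or new, with probability

$$\frac{(j-J'\sigma)+(J'+1)\sigma}{r+\sigma}=\frac{j+\sigma}{r+\sigma}.$$

The same formula applies at every later step, so the count is a Pólya urn with initial weights $j+\sigma$ and $r-j$. □

Let $A\subset\mathbb R^k$ be finite and *tie-free*, meaning that no two of its points agree in any coordinate. Adjoin a symbol $*$, and let $p$ be a probability vector on $A\cup\{*\}$. Zero entries are allowed. Draw labels $L_0,\dots,L_n$ independently from $p$, and give the indices with label $*$ an independent $\sigma$-partition.

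The labels together with this partition form a *cell* $c$. Only partitions of positive probability are admitted. Let $\nu_e$ be the number of indices in $\{0,\dots,n\}$ with label $e$. Then $P_p(c)$ is a positive constant times $\prod_ep_e^{\nu_e}$.

Say that index $i$ is *below* index 0 in any of the following cases:

- $L_i,L_0\in A$ and $L_i<L_0$;
- $L_i=*$ and $L_0\in A$;
- $L_i=L_0=*$ and $i$ lies in a lower block than 0.

Let $N_c$ be the number of indices below 0. The quantity to be estimated is

$$Q=\begin{cases}p_*+\sum_{e\in A,\ e<L_0}p_e,&\text{if }L_0\in A,\\ p_*V,&\text{if }L_0=*,\end{cases}\tag{2.3}$$

where, given $c$, $V$ has the $\operatorname{Beta}(N_c+\sigma,\nu_*-N_c)$ distribution. Note that the first line omits $p_{L_0}$.

The next theorem is proved in Section 3.

THEOREM 1. *Let $k\ge2$ and $0<\sigma\le1$. Let $z=(z_1,\dots,z_n,z_0)$ be a Lebesgue point of an estimator $d$, where $z_0,\dots,z_n$ are distinct points of a finite tie-free set $A$. Then there is a function $\delta$ from cells to $[0,1]$ which equals $d(z)$ at the cell with labels $L_i=z_i$ and has the following property.*

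*For every $p$ there is a sequence of random elements $F_m$ of $\Theta$, each taking finitely many values, such that, when $X_0,\dots,X_n$ are sampled from $F_m$:*

(i) *$(N(X_0),F_m(X_0))$ converges in distribution to $(N_c,Q)$;*

(ii) *if $\ell$ is continuous on $[0,1]^2$ and convex in its second argument, then*

$$\liminf_m ER(F_m,d)\ge E_p\,\ell(Q,\delta(c));$$

(iii) *if $\sigma=1$ and $p_*>0$, then $\sup_mE[F_m(X_0)^{-\gamma}]<\infty$ for $0<\gamma<1$.*

Two consequences will be used. First, by (i), $N_c$ is binomial $(n,Q)$ given $Q$, since the corresponding relation holds for each $m$. Second, (ii) also holds for the loss given by (1.2) and (1.3), with $h$ extended to $[0,1]$ by its limits and $\infty\cdot0=0$. To see this, apply (ii) with $\min(h,M)$ in place of $h$ and let $M\to\infty$.

THEOREM 2. *Let $k\ge2$, $n\ge1$ and $0<\sigma\le1\le\tau$. Suppose that for each $j=0,\dots,n$ the integral*

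$$\int_0^1\ell(q,v)\,q^{j+\sigma-1}(1-q)^{n-j+\tau-1}\,dq\tag{2.4}$$

*has a unique minimizer $v=u_j$ in $[0,1]$. Then $d_u$ is uniquely admissible in each of the following cases:*

(a) *$\ell$ is continuous on $[0,1]^2$ and convex in its second argument;*

(b) *the loss is given by* (1.2) *and* (1.3)*, $\sigma=1$, and $\tau=1$ if $\beta=-1$.*

In case (b) the minimizer is always unique, the minimum is finite, and

$$u_j=(j+\alpha+1)/(n+\alpha+\beta+\tau+1).$$

Taking $\tau=1$ gives (1.4).

PROOF OF THEOREM 2. Suppose that $R(F,d)\le R(F,d_u)$ on $\Theta$. Almost every $z$ is a Lebesgue point of $d$ whose components form a tie-free set $Z$ of $n+1$ points. Fix such a $z$. Take $A=Z$ if $\tau=1$. If $\tau>1$, take $A=Z\cup\{\omega\}$, where $\omega>z_i$ for all $i$. Let $\delta$ be as in Theorem 1.

We first show that, whenever $p_*>0$,

$$E_p\,\ell(Q,\delta(c))\le E_p\,\ell(Q,u_{N_c})<\infty.\tag{2.5}$$

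By (ii), it is enough that $E\rho_u(F_m(X_0))\to E_p\rho_u(Q)<\infty$. In case (a) this follows from (i). In case (b), formula (2.2) shows that $\rho_u$ is continuous on $(0,1)$ and at most a multiple of $q^{-\gamma}+(1-q)^{-\gamma}$ for some $\gamma\in(0,1)$. By (iii) and (2.1), the variables $\rho_u(F_m(X_0))$ are bounded in $L^r$ for some $r>1$. Since $0<Q<1$ almost surely, the convergence again follows from (i).

Call a cell *bad* if $\delta(c)\ne u_{N_c}$, and suppose that bad cells exist. To each bad cell attach the set of points of $Z$ occurring among its labels. Let $S$ be minimal under inclusion among these sets; it may be empty.

Restrict $p$ to the vectors that are positive exactly on $S\cup\{*\}\cup(A\setminus Z)$. At least one bad cell has positive probability. By minimality, every bad cell of positive probability has $\nu_e\ge1$ for all $e\in S$.

Cancel from (2.5) the cells that are not bad, and integrate what remains against

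$$p_*^{\sigma-1}\,p_\omega^{\tau-2}\prod_{e\in S}p_e^{-1}\,dp.$$

The factor involving $\omega$ is omitted if $\tau=1$, and no integration is needed if only one $p$ remains. Each remaining cell receives finite positive mass. Given that cell, $p$ is Dirichlet with parameters

$$\nu_*+\sigma,\qquad\nu_\omega+\tau-1\ \ (\text{if }\tau>1),\qquad\nu_e\ \ (e\in S),$$

whose sum is $n+\sigma+\tau$.

We claim that, given the cell,

$$Q\sim\operatorname{Beta}(N_c+\sigma,\ n-N_c+\tau).\tag{2.6}$$

If $L_0\in A$, this follows by adding Dirichlet coordinates, because the sum in (2.3) includes $p_*$ and excludes $p_\omega$. If $L_0=*$, then $Q$ is the product of the independent variables

$$V\sim\operatorname{Beta}(N_c+\sigma,\nu_*-N_c),\qquad p_*\sim\operatorname{Beta}(\nu_*+\sigma,n+\tau-\nu_*),$$

where $p_*=1$ if its second parameter is zero. A product of independent $\operatorname{Beta}(r,s)$ and $\operatorname{Beta}(r+s,s')$ variables is $\operatorname{Beta}(r,s+s')$. This proves (2.6).

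By (2.6) and the uniqueness in (2.4), every remaining cell contributes strictly more to the left side of the integrated inequality than to the right side. The contributions to the right side are finite. This is a contradiction, so no cell is bad. The cell with labels $L_i=z_i$ now gives $d(z)=d_u(z)$. □

Under the Cramér–von Mises loss, $\hat F$ is not one of the rules in Theorem 2. It needs a prior with a negative Dirichlet parameter. That parameter can be placed on a maximal point, since the mass of a maximal point never enters (2.3).

THEOREM 3. *Let $k\ge2$ and $n\ge1$. Under the loss* (1.2) *and* (1.3)*, with exponents satisfying* (1.5)*, $\hat F$ is uniquely admissible.*

PROOF. The case $\alpha=\beta=-1$ is Theorem 2(b) with $\tau=1$. Assume therefore that $-1<\alpha\le0$ and $-1\le\beta\le0$.

Let $R(F,d)\le R(F,\hat F)$ on $\Theta$, and choose $z$ and $Z$ as before. Apply Theorem 1 with $A=Z\cup\{o\}$, where $o<z_i$ for all $i$. We use only vectors with $p_*=0$ and $p_o>0$, so the value of $\sigma$ is immaterial. Then $Q<1$ almost surely, and $Q=0$ exactly when $L_0=o$.

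For $\hat F$, (2.2) gives $\rho_u(q)=q^{1+\alpha}(1-q)^{1+\beta}/n$. This function is continuous on $[0,1]$ and vanishes at 0. Apply (i) and (ii), and discard the nonnegative loss of $\delta$ on $\{L_0=o\}$. We obtain

$$E_p\Big[1(L_0\ne o)\,h(Q)\big\{(\delta(c)-Q)^2-(N_c/n-Q)^2\big\}\Big]\le0.\tag{2.7}$$

Now call a cell bad if all its labels lie in $A$, $L_0\ne o$, and $\delta(c)\ne N_c/n$. Suppose that bad cells exist, and choose a minimal set $S\subset Z$ as in the preceding proof. It is nonempty because $L_0\neq o$. Let $e^+$ be a maximal element of $S$ for the order $<$.

Restrict $p$ to the vectors that are positive exactly on $S\cup\{o\}$. Only bad cells contribute to (2.7), and those of positive probability have $\nu_e\ge1$ for all $e\in S$. For $\varepsilon>0$, integrate (2.7) against

$$p_o^{\varepsilon-\alpha-1}\,p_{e^+}^{\varepsilon-\beta-1}\prod_{e\in S}p_e^{-1}\,dp.$$

For each contributing cell, this measure times $P_p(c)$ is a finite multiple of the Dirichlet law with parameters

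$$\nu_o+\varepsilon-\alpha,\qquad\nu_{e^+}-1+\varepsilon-\beta,\qquad\nu_e\ \ (e\in S\setminus\{e^+\}).$$

All of these are positive because $\alpha,\beta\le0$.

The sum defining $Q$ includes $p_o$ and excludes $p_{e^+}$. Hence $Q$ is $\operatorname{Beta}(N_c+\varepsilon-\alpha,\ n-N_c+\varepsilon-\beta)$. Weighting by $h(Q)$ turns this law into a finite multiple of $\operatorname{Beta}(N_c+\varepsilon,\ n-N_c+\varepsilon)$, whose mean is

$$\mu_c=(N_c+\varepsilon)/(n+2\varepsilon).$$

The integrated inequality therefore reads

$$\sum_cw_\varepsilon(c)\big\{(\delta(c)-\mu_c)^2-(N_c/n-\mu_c)^2\big\}\le0,\qquad0<w_\varepsilon(c)<\infty,$$

where the sum is over a nonempty finite set of bad cells that does not depend on $\varepsilon$. As $\varepsilon\to0$, each expression in braces tends to $(\delta(c)-N_c/n)^2>0$. So for small $\varepsilon$ all the terms are positive, a contradiction.

Thus no cell is bad, and $d$ agrees with $\hat F$ at $z$. □

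THEOREM 4. *Let $k\ge2$ and $n\ge1$, and let the loss be* (1.2).

(i) *If $h(q)=q^{-1}(1-q)^{-1}$, the minimax risk is $1/n$. An estimator is minimax if and only if it equals $\hat F$ a.e.*

(ii) *If $h(q)=q^{-1}$, the minimax risk is $(1+\sqrt n)^{-2}$. An estimator is minimax if and only if it equals $N/(n+\sqrt n)$ a.e.*

PROOF. By (2.1) and (2.2), the two estimators have the stated constant risks. They are uniquely admissible by Theorem 2(b), with $\tau=1$ and $\tau=\sqrt n$, respectively. So any estimator whose maximum risk is at most the stated constant agrees with the stated estimator a.e. □

For comparison, when $k=1$ and $h(q)=q^{-1}$, the estimator (1.4) has constant risk $1/(2n+2)$. For large $n$ this is about half the value in (ii).

REMARK 2.1. Theorem 3 remains true when $\Theta$ is replaced by any subfamily whose densities are dense in $L^1$ among all densities, for example the finite normal mixtures. Indeed, let densities $f_m$ from the subfamily converge to $f$ in $L^1$ and a.e. Fatou's lemma and (2.1) give $R(F,d)\le\liminf R(F_m,d)$. Also $R(F_m,\hat F)\to R(F,\hat F)$, because $q(1-q)h(q)$ is bounded and continuous on $(0,1)$. So an estimator as good as $\hat F$ on the subfamily is as good on $\Theta$.

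**3. Proof of Theorem 1.** We construct the clusters, then $\delta$, then $F_m$, and finally verify (i)–(iii).

*The clusters.* For $m\ge1$ put

$$S_m=\bigcup_{j=1}^m\Big(\frac{j-1}m,\frac jm\Big)\times\Big(1-\frac jm,\,1-\frac{j-1}m\Big)\times(0,1)^{k-2}.$$

Points in different pieces of this union are incomparable. Hence, if $Y$ is uniform on $S_m$,

$$P(Y\le t)\le1/m\qquad\text{for all }t\in S_m.\tag{3.1}$$

This is the only use of the assumption $k\ge2$.

The cluster at $e\in A$ is the uniform distribution on $e+r_mS_m$. We impose two conditions on $r_m>0$.

First, $r_m$ is smaller than every absolute coordinate difference between two points of $A$. So if $e\ne e'$, a point of the cluster at $e$ is $\le$ a point of the cluster at $e'$ exactly when $e<e'$.

Second, the mean of $d(\vec X,X_0)$ is within $1/m$ of $d(z)$ when the $X_i$ are drawn independently from the clusters at the $z_i$. This holds for small $r_m$ because $z$ is a Lebesgue point: for fixed $m$, the product of these clusters fills a fixed fraction of a ball about $z$ with radius proportional to $r_m$.

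Next choose $y_0$ with $y_0<e$ for all $e\in A$. Call the points $y_j=y_0-(j,\dots,j)$, $j\ge1$, *sites*. The cluster at $y_j$ is uniform on $y_j+S_m$ if $\sigma<1$, and uniform on $y_j+(0,1)^k$ if $\sigma=1$. These clusters are linearly ordered by $<$, and they lie below the clusters at all points of $A$.

*The function $\delta$.* Take a cell $c$ whose partition has $J$ blocks, and a set $I$ of $J$ sites. Match the blocks with the sites of $I$ so that lower blocks go to lower sites. Every index now has a cluster, given either by its label or by its block. Let $\delta_m(c;I)$ be the mean of $d(\vec X,X_0)$ when the $X_i$ are drawn independently from these clusters.

The theorem of Ramsey (1930) states that if the $J$-element subsets of an infinite set are divided into finitely many classes, then some infinite subset has all its $J$-element subsets in one class. Classify $I$ by the integer part of $m\delta_m(c;I)$, and apply the theorem to each of the finitely many cells in turn. This gives an infinite set $H_m$ of sites and numbers $\delta_m(c)\in[0,1]$ such that

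$$|\delta_m(c;I)-\delta_m(c)|\le1/m\tag{3.2}$$

for every cell $c$ and every $I\subset H_m$ of the appropriate size. This step takes the place of Theorem 4 of Yu and Chow (1991).

Pass to a subsequence along which $\delta_m(c)$ converges for every $c$, and call the limit $\delta(c)$. It does not depend on $p$. By the second condition on $r_m$, it equals $d(z)$ at the cell with labels $L_i=z_i$.

*The distributions $F_m$.* Fix $p$. Draw a $\sigma$-partition of $m$ items, and place its blocks in order on sites of $H_m$, by some fixed rule. Give the cluster of a block of size $r$ the mass $p_*r/m$, and give the cluster at $e\in A$ the mass $p_e$. Let $F_m$ be the resulting mixture.

To sample $X_i$ from $F_m$, first draw $L_i$ from $p$. If $L_i=*$, also draw one of the $m$ items uniformly. Then draw a point from the corresponding cluster.

Let $c_m$ consist of the labels and of the ordered partition that the sites induce on the indices labelled $*$. Let $Q_m$ be the total mass of the clusters lying below the cluster of $X_0$. Then

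$$0\le F_m(X_0)-Q_m\le1/m.\tag{3.3}$$

This follows from (3.1), except when $\sigma=1$ and $X_0$ comes from a site. In that case the whole cluster has mass at most $1/m$.

*Verification of* (i). Let $D_m$ be the event that the items drawn are distinct, so that $P(D_m)\to1$. On $D_m$, $c_m$ is a cell. By exchangeability, conditionally on $D_m$ and the labels, the items drawn may be taken to be $1,\dots,\nu_*$.

If $L_0\in A$, then $Q_m$ is given by the first line of (2.3). If $L_0=*$, then $Q_m$ is $p_*$ times the fraction described in Lemma 1. Consequently

$$(c_m,Q_m)\to(c,Q)\quad\text{in distribution}.\tag{3.4}$$

Moreover, $N(X_0)$ differs from $N_{c_m}$ only if some $X_i\le X_0$, $i\ge1$, comes from the same cluster as $X_0$. By (3.3) this has probability at most $n/m$. Together with (3.3) and (3.4), this proves (i).

*Verification of* (ii). Condition on the partition of the $m$ items, the labels and the items drawn. This fixes $c_m$ and $Q_m$, and leaves the $X_i$ independent with their cluster distributions. On $D_m$, the conditional mean of $d(\vec X,X_0)$ is within $1/m$ of $\delta_m(c_m)$, by (3.2). The uniform continuity of $\ell$, (3.3) and Jensen's inequality give

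$$\begin{aligned}ER(F_m,d)&=E\big[1(D_m)\,\ell(Q_m,d(\vec X,X_0))\big]+o(1)\\&\ge E\big[1(D_m)\,\ell(Q_m,\delta(c_m))\big]+o(1).\end{aligned}$$

By (3.4) the last expectation tends to $E_p\,\ell(Q,\delta(c))$.

*Verification of* (iii). When $\sigma=1$ there are $m$ occupied sites, each carrying a cube of mass $p_*/m$. If $X_0$ lies in the $i$th lowest cube, then

$$F_m(X_0)=p_*(i-1+W)/m\ge p_*\,iW/m,$$

where $W$ is a product of $k$ independent uniform variables. If $L_0\in A$, then $F_m(X_0)\ge p_*$. Now $EW^{-\gamma}=(1-\gamma)^{-k}$ and $m^{-1}\sum_i(i/m)^{-\gamma}\le(1-\gamma)^{-1}$. Hence

$$E[F_m(X_0)^{-\gamma}]\le p_*^{-\gamma}(1-\gamma)^{-k-1}.\qquad\square$$

**4. Converse results.** We first show that, within the class (1.6), Theorem 3 lists all the weights for which $\hat F$ is admissible at every sample size.

THEOREM 5. *Let $k\ge2$, and let $h$ be continuous on $(0,1)$ and satisfy* (1.6)*. If $h$ is a constant multiple of a weight* (1.3) *satisfying* (1.5)*, then $\hat F$ is admissible for every $n$. Otherwise, for all sufficiently large $n$, some estimator has strictly smaller risk than $\hat F$ at every $F\in\Theta$.*

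The improvement is built from comparable pairs $s<t$. Such a pair divides $\mathbb R^k$ into three regions, with probabilities $x=F(s)$, $y=1-F(t)$ and $1-x-y$. For polynomials in $(x,y)$ define

$$\begin{aligned}T_1\varphi&=x(1-x)\,\partial_x\varphi-xy\,\partial_y\varphi+(1-3x)\varphi,\\T_2\psi&=y(1-y)\,\partial_y\psi-xy\,\partial_x\psi+(1-3y)\psi.\end{aligned}$$

The proof of the next lemma is a variant of the characterization of the Dirichlet law by Darroch and Ratcliff (1971).

LEMMA 2. *Let $h$ be continuous on $(0,1)$ with $h\ge c_1>0$. Suppose that $h$ is not a constant multiple of $q^\alpha(1-q)^\beta$ for any real $\alpha,\beta$. Then there are polynomials $\varphi,\psi$ such that*

$$h(x)\,T_1\varphi+h(1-y)\,T_2\psi\ge h(x)+h(1-y)\tag{4.1}$$

*on the set $\Delta=\{x>0,\ y>0,\ x+y\le1\}$.*

PROOF. Let $\Gamma\subset\mathbb R^3$ be the closure of the graph over $\Delta$ of

$$\lambda=h(x)/(h(x)+h(1-y)).$$

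The functions $\lambda T_1\varphi+(1-\lambda)T_2\psi$ form a linear space of continuous functions on the compact set $\Gamma$. If one of them is strictly positive, a multiple of it gives (4.1).

Suppose that none is. By the Hahn–Banach and Riesz theorems, some probability measure $\mu$ on $\Gamma$ integrates all of them to zero. Put $\mu_1=\lambda\mu$ and $\mu_2=(1-\lambda)\mu$. Since

$$T_1(x^iy^l)=\big(i+1-(i+l+3)x\big)x^iy^l,$$

we have

$$\int x^{i+1}y^l\,d\mu_1=\frac{i+1}{i+l+3}\int x^iy^l\,d\mu_1,\qquad i,l\ge0.$$

These are the moment ratios of $\operatorname{Beta}(1,l+2)$. So the $x$-marginal of $y^l\mu_1$ is a constant multiple of $(1-x)^{l+1}dx$. Likewise, the $y$-marginal of $x^i\mu_2$ is a constant multiple of $(1-y)^{i+1}dy$.

In particular, $\mu_1$ gives no mass to $\{x=0\}$. On the part of $\Gamma$ where $x=0$ and $0<y<1$, we have $\lambda\ge c_1/(c_1+h(1-y))>0$, so this part is $\mu$-null. The part where $x=0$ and $y\in\{0,1\}$ is null for both $\mu_1$ and $\mu_2$. Thus $\mu\{x=0\}=0$, and similarly $\mu\{y=0\}=0$.

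It follows that $\mu$ is carried by the graph itself, and that

$$\mu_1/h(x)=\mu_2/h(1-y)$$

is a finite nonzero measure. Normalize it to a probability measure, and put $w=1-y$. Under this measure, $x$ has density proportional to $(1-q)/h(q)$, and $w$ has density proportional to $q/h(q)$. Also

$$E(y\mid x)=\kappa(1-x),\qquad E(x^i\mid w)=\kappa_iw^i,$$

for positive constants $\kappa\le1$ and $\kappa_i$. If $\kappa=1$, then $x=w$ almost surely, which the two densities rule out. So $\kappa<1$.

Let $H_i=\int_0^1q^i/h(q)\,dq$ and $G_i=H_i-H_{i+1}$. Compute $E(x^iy)/E(x^i)$ by conditioning on $x$, and again by conditioning on $w$. The result is

$$\kappa\,(G_i-G_{i+1})/G_i=G_{i+1}/H_{i+1},\qquad i\ge0.\tag{4.2}$$

This determines $G_{i+1}$, and hence $H_{i+2}$, from $H_i$ and $H_{i+1}$.

Choose $a,b>0$ with $b/(b+1)=\kappa$ and $a/(a+b)=H_1/H_0$. The moments of $\operatorname{Beta}(a,b)$, multiplied by $H_0$, have the same first two terms as $(H_i)$. They also satisfy (4.2), both sides being $b/(a+b+i+1)$. Hence $1/h$ is $H_0$ times the $\operatorname{Beta}(a,b)$ density, contrary to the hypothesis. □

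PROOF OF THEOREM 5. The first assertion is Theorem 3.

Suppose next that $h$ is a power weight. Then (1.6) forces $\alpha,\beta\in[-1,0]$, so the only case outside (1.5) is $\alpha=-1<\beta\le0$. By (2.1),

$$E(1-F(X_0))^{1+\beta}\ge\tfrac12,\qquad E(1-F(X_0))^\beta\le(1+\beta)^{-1}.$$

For $0<\theta<1$ it follows that

$$R(F,\theta\hat F)-R(F,\hat F)\le-\frac{1-\theta^2}{2n}+\frac{(1-\theta)^2}{1+\beta},$$

which is negative for $\theta$ near 1.

Finally, suppose that $h$ is not a multiple of a power weight. Take $\varphi,\psi$ from Lemma 2, and let $n-3$ be at least their degrees. For $s<t$, write $x=F(s)$ and $y=1-F(t)$.

In each monomial of $\varphi$, replace the factors $x$ by indicators $1(X_i\le s)$ and the factors $y$ by indicators $1(X_i\not\le t)$, using distinct indices $i\ge4$. Multiply the result by $1(X_2\le s,\ X_3\not\le t)$, and call the product $\Phi(s,t)$. Define $\Psi(s,t)$ from $\psi$ in the same way. For a constant $M$ not depending on $F$, $s$ or $t$,

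$$E\Phi=xy\varphi,\qquad E\Psi=xy\psi,\qquad E\Phi^2\le Mxy,\qquad E\Psi^2\le Mxy.$$

Let $I$ count the indices $i\ge2$ with $X_i\le s$, and let $I'$ count those with $X_i\not\le t$. An assignment of $X_2,\dots,X_n$ to the three regions has probability $x^iy^l(1-x-y)^{n-1-i-l}$, where $i$ and $l$ are its values of $I$ and $I'$. The operator $x(1-x)\partial_x-xy\partial_y$ multiplies this probability by $i-(n-1)x$. Therefore

$$E[\Phi\,(I-nx)]=\big(x(1-x)\partial_x-xy\partial_y-x\big)(xy\varphi)=xy\,T_1\varphi.$$

By symmetry, $E[\Psi\,(I'-ny)]=xy\,T_2\psi$.

Now define

$$g(\vec X,t)=1(X_1<t)\,\Psi(X_1,t)-1(t<X_1)\,\Phi(t,X_1).$$

If $(X_0,X_1)=(s,t)$, then $n(\hat F-F)(X_0)=I-nx$. If $(X_1,X_0)=(s,t)$, then $n(\hat F-F)(X_0)=-(I'-ny)$. Put

$$W=\iint_{s<t}xy\,\big(h(x)+h(1-y)\big)\,dF(s)\,dF(t).$$

Expanding the square in the risk and using (4.1), we get

$$R(F,\hat F+\varepsilon g)-R(F,\hat F)\le(-2\varepsilon/n+\varepsilon^2M)\,W,\qquad\varepsilon>0.$$

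Here $W<\infty$ by (1.6). Also $W>0$ by (2.1), since $P(X_1<X_0)=EF(X_0)>0$. Take $\varepsilon=1/(nM)$, and truncate the estimate to $[0,1]$, which cannot increase the loss. □

We turn to the converse of Theorem 2. The argument for linearity below is related to Johnson's sufficientness postulate [see Zabell (1982)].

THEOREM 6. *Let $k\ge2$ and $h=1$. For a probability measure $\Lambda$ on $(0,1)$, put*

$$u_j=\int q^{j+1}(1-q)^{n-j}\,d\Lambda\Big/\int q^j(1-q)^{n-j}\,d\Lambda.$$

*Then $d_u$ is admissible for every $n\ge1$ if and only if $\Lambda=\operatorname{Beta}(\sigma,\tau)$ with $0<\sigma\le1\le\tau$.*

PROOF. Sufficiency is Theorem 2(a). Suppose that $d_u$ is admissible for every $n$.

We claim that for each $n$ there is an exchangeable random strict partial order $\prec$ on $\{0,\dots,n+1\}$ such that

$$P(n+1\prec0\mid O)=u_{N(O)}.\tag{4.3}$$

Here $O$ is the restriction of $\prec$ to $\{0,\dots,n\}$, and $N(O)$ is the number of indices below 0 in $O$.

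To see this, let $\mathcal C$ be the closed convex hull of the laws of the order induced by $<$ on $X_0,\dots,X_{n+1}$, for $F\in\Theta$. It is a compact set of exchangeable laws. Map each law to the vector with coordinates

$$E\big[1(O=O')\,\big(u_{N(O')}-1(n+1\prec0)\big)\big],$$

indexed by the partial orders $O'$ on $\{0,\dots,n\}$. If some member of $\mathcal C$ is mapped to zero, the claim holds. Otherwise a separating hyperplane gives a function $g$ with

$$E\big[g(O)\,(u_{N(X_0)}-F(X_0))\big]\le-1\qquad\text{for all }F\in\Theta.$$

Since $O$ is a function of $(\vec X,X_0)$, the estimator $d_u+\varepsilon g(O)$ then dominates $d_u$ for small $\varepsilon>0$. This proves the claim.

By (4.3) and exchangeability, the event $0\prec1$ has positive probability. On this event each other index has exactly one of three types: below 0, below 1 but not below 0, or not below 1. Let $m(i,j,l)$ be the probability that $0\prec1$ and that the next $i+j+l$ indices have a prescribed sequence of types, with counts $i,j,l$. Apply (4.3) as stated, and again with 0 and 1 interchanged. For $i+j+l=n-1$ we get

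$$\begin{aligned}m(i+1,j,l)&=u_i\,m(i,j,l),\\m(i,j+1,l)&=(u_{i+j+1}-u_i)\,m(i,j,l),\\m(i,j,l+1)&=(1-u_{i+j+1})\,m(i,j,l).\end{aligned}\tag{4.4}$$

Take first $n=1$. Then

$$m(0,1,0)\ge P(0\prec2\prec1)=P(2\prec0\prec1)=m(1,0,0),$$

so that

$$u_1-u_0\ge u_0>0\qquad(n=1).\tag{4.5}$$

Thus $\Lambda$ is not a point mass. By the Cauchy–Schwarz inequality, $0<u_0<\dots<u_n<1$ for every $n$, and all the factors in (4.4) are positive. Some $m(i,j,l)$ with $i+j+l=n-1$ is positive. Positivity is preserved by adding an index of one type and then deleting an index of another, so all of them are positive.

Now let $n\ge2$ and $i+l=n-2$. Use (4.4) to compute each of $m(i+1,1,l)$, $m(i,1,l+1)$ and $m(i+1,0,l+1)$ in two ways:

$$\begin{aligned}(u_{i+2}-u_{i+1})\,m(i+1,0,l)&=u_i\,m(i,1,l),\\(1-u_{i+2})\,m(i,1,l)&=(u_{i+1}-u_i)\,m(i,0,l+1),\\u_i\,m(i,0,l+1)&=(1-u_{i+2})\,m(i+1,0,l).\end{aligned}$$

Multiplying these gives $u_{i+2}-u_{i+1}=u_{i+1}-u_i$. So for every $n\ge1$ there are $\sigma_n,\tau_n>0$ with

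$$u_j=(j+\sigma_n)/(n+\sigma_n+\tau_n).$$

The numbers $M_j=\int q^j(1-q)^{n+1-j}\,d\Lambda$ are the unique solution of

$$M_{j+1}=u_j(M_j+M_{j+1})\quad(0\le j\le n),\qquad\sum_{j=0}^{n+1}\binom{n+1}jM_j=1.\tag{4.6}$$

Hence the first $n+1$ moments of $\Lambda$ are those of $\operatorname{Beta}(\sigma_n,\tau_n)$. Two moments determine the parameters, so these do not depend on $n$, and $\Lambda=\operatorname{Beta}(\sigma,\tau)$. Inequality (4.5) now says that $\sigma\le1$.

Finally, by (4.3), the system (4.6) is also solved by the probabilities that the set of indices below 0 is a prescribed $j$-element subset of $\{1,\dots,n+1\}$. At most one index can be above all the others. Therefore

$$\int q^{n+1}\,d\Lambda=M_{n+1}\le1/(n+2).$$

The left side is asymptotic to a positive multiple of $n^{-\tau}$, so $\tau\ge1$. □

We close with two comments on the hypotheses.

REMARK 4.1. The contrast with $k=1$ is not caused by our restriction to densities. Here is a short proof of the result of Yu (1989) that applies to (1.1). Let $k=1$ and $n\ge3$, and use the Anderson–Darling loss. Put $\theta=F(0)$ and

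$$g=1(X_1\le t<X_2)\,[1(X_3\le0)-1(t\le0)].$$

Substituting $q=F(t)$ gives $E[hg^2]=2\theta(1-\theta)$ and

$$nE[hg(\hat F-F)]=\int_0^1\big[(1-2q)(\theta-1(q\le\theta))+\min(q,\theta)-q\theta\big]dq=-\tfrac12\theta(1-\theta).$$

So $\hat F+g/(4n)$ has risk $1/n-\theta(1-\theta)/(8n^2)$.

REMARK 4.2. By Theorem 3, an estimator as good as $\hat F$ at every continuous distribution function equals $\hat F$ outside a Lebesgue null set. At singular distributions the null set can matter. Let $h=1$, and let $D$ be the main diagonal of $\mathbb R^k$. Put

$$g=1(X_1\in D,\ t\in D)\,[1(t<X_1)-1(X_1<t)].$$

Suppose that a continuous $F$ gives $D$ mass $\eta>0$, and let $Y,Y'$ be independent draws from $F$ conditioned on $D$. Then $Eg^2=\eta^2$ and

$$nE[g(\hat F-F)]=-\tfrac12\eta^2\big(1-E|F(Y)-F(Y')|\big)\le-\tfrac14\eta^2.$$

Thus $\hat F+g/(4n)$ equals $\hat F$ a.e., but has strictly smaller risk at every such $F$.
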